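\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bga}{\boldsymbol{\gamma}}
\newcommand{\Rp}{\mathbb{R}_+^I}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
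\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Uniform asymptotics in DPS systems]
{Asymptotic product forms and uniform exact asymptotics of the
stationary probabilities in Markovian Discriminatory Processor
Sharing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the discriminatory processor sharing (DPS) system with
Poisson arrivals, exponential service times, finitely many classes,
arbitrary positive weights and load less than one. We find the exact
asymptotic form of the stationary probability of a state with many
flows, including the constant factor. The relative error is bounded
by a negative power of the number of flows, uniformly over the whole
orthant and its faces. The answer is expressed through the stable
manifold of an explicit quadratic differential equation. It corrects
a formula of Abramov for the limiting ratios of the stationary
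probabilities and, with the corrected ratios, proves the asymptotic
order that he conjectured. We also show that the stationary
probabilities have a multinomial product form up to a subexponential
factor for exactly two choices of weights, up to scaling: equal
weights, and an explicit choice that differs from equal weights
unless all service rates coincide.
\end{abstract}
\maketitle

\section{Introduction}

Under discriminatory processor sharing (DPS), a policy that goes back
to Kleinrock \cite{Kleinrock}, one server works simultaneously on
flows of $I$ classes with weights $g_1,\ldots,g_I$. In the state
$\bn=(n_1,\ldots,n_I)$ each flow of class $i$ receives the fraction
$$
\frac{g_i}{g_1n_1+\ldots+g_In_I}
$$
of the capacity. For equal weights (the Egalitarian system) and class
loads $\rho_i$ with sum $\rho<1$, the stationary probabilities are
given by the classical formula
\begin{equation}\label{eq-egal}
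P_{\bn}=(1-\rho)\frac{(n_1+\ldots+n_I)!}{n_1!\cdots n_I!}
\prod_{i=1}^I\rho_i^{n_i}.
\end{equation}
Much less is known for unequal weights. Fayolle, Mitrani and
Iasnogorodski \cite{FMI} determined conditional mean response times.
For exponential service times, Rege and Sengupta \cite{RS} derived a
partial differential equation for a transform of $P_\bn$, and used it
to obtain moments and a heavy-traffic limit. Verloop, Ayesta and
N\'u\~nez-Queija \cite{VAN} extended the heavy-traffic analysis to
phase-type service. Bonald and Prouti\`ere \cite{BP} gave stochastic
bounds; further work is surveyed in \cite{AAA}. Jonckheere and
L\'opez \cite{JL} found the logarithmic asymptotics of stationary
probabilities under proportional fairness. There the logarithms of
the service rates form a gradient field, which is not so for DPS with
unequal weights.

The closest earlier work, and our starting point, is the paper of
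Abramov \cite{Abramov} on the Markovian DPS system. It shows that a
closed product geometric form, valid for all arrival and service
rates, forces equal weights. It also states a formula for the limits
$\Delta_i$ of the ratios $P_{\bn+\one_i}/P_\bn$ along a ray
$\bn=\lfloor N\bga\rfloor$, for distinct weights and for interior
directions $\bga$ that satisfy a technical inequality. The
asymptotics of $P_\bn$ itself is left there as an open problem, with
the conjecture that $P_\bn=O(N^{-(I-1)/2}\prod_i\Delta_i^{n_i})$.

We prove two results for the same Markovian system, assuming only
that the rates and weights are positive and that $\rho<1$. The first,
Theorem \ref{thm-char}, is a characterization. It shows that the
theorem of Abramov remains true when a subexponential factor is
allowed in the product form. It also lists all weights for which, at
fixed rates, a multinomial product form holds up to such a factor.
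Unless all service rates coincide, the list contains a choice of
unequal weights.

The second and principal result, Theorem \ref{thm-main}, solves the
open problem. Formula \eqref{eq-egal} remains asymptotically valid
for all weights, once $1-\rho$ and the $\rho_i$ are replaced by
certain analytic functions of the direction of $\bn$. The estimate is
uniform over all states, including those in which some classes have
few flows or none. The functions are determined by the stable
manifold of a quadratic differential equation; in general we have no
closed formula for this manifold. The limits $\Delta_i$ turn out to
differ from those stated in \cite{Abramov} (Remark \ref{rem-error}).
With the true limits, the conjectured order is exact.

The proof starts from the time change that turns a processor sharing
queue into a branching process (see Grishechkin \cite{Grishechkin})
and from the transform of \cite{RS}. The differential equation of the
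branching process is cooperative, and we use order arguments familiar
from the theory of such equations \cite{Smith}. We show that the
transform has a logarithmic singularity along the stable manifold of
a saddle point, and that this manifold is strictly curved in
logarithmic coordinates. The passage to coefficients combines the
transfer theorem of Flajolet and Odlyzko \cite{FO} with Fourier
inversion, in the spirit of Bender and Richmond \cite{BR} and of
Pemantle and Wilson \cite{PW}. Uniformity up to the faces of the
orthant needs a further argument, based on a contour version of the
Stein--Chen identity for the Poisson law.

Section \ref{sec-results} contains the model and the statements, and
Section \ref{sec-proofs} the proofs. Section \ref{sec-direction}
treats the total number of flows and the most likely direction.
Section \ref{sec-conclusion} closes with an open problem.

\section{Description of the system, notation and main results}
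\label{sec-results}

There are $I\geq2$ classes. Class $i$ has Poisson arrivals of rate
$\lambda_i>0$, exponential service requirements with parameter
$\mu_i>0$, and weight $g_i>0$. We put $\lambda=\sum_i\lambda_i$ and
$\rho_i=\lambda_i/\mu_i$, and we assume throughout that
$\rho=\sum_i\rho_i<1$.

We write $\one=(1,\ldots,1)$, $\one_i$ for the $i$th unit vector,
$\langle\cdot,\cdot\rangle$ for the scalar product and $\|\cdot\|$
for the Euclidean norm. Further,
$$
|\bn|=\sum_in_i,\qquad \bz^\bn=\prod_iz_i^{n_i},\qquad
\binom{|\bn|}{\bn}=\frac{|\bn|!}{n_1!\cdots n_I!},
$$
with $0^0=1$ and $0\ln0=0$. The orthant $\Rp$ is closed. A
\emph{direction} is a point of the closed simplex
$\mathcal S=\{\bga\in\Rp:|\bga|=1\}$, and $\lfloor N\bga\rfloor$ is
taken componentwise.

The queue-length process jumps from $\bn$ to $\bn+\one_i$ at rate
$\lambda_i$ and, if $\bn\neq\zero$, to $\bn-\one_i$ at rate
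$\mu_ig_in_i/\langle\bn,\bg\rangle$. Let $\mathbf Q$ have its
stationary distribution, and let $P_\bn=\mathsf P\{\mathbf Q=\bn\}$.
Since $\rho<1$, there is a unique $\theta\in(0,\min_i\mu_i)$ with
\begin{equation}\label{eq-theta}
\sum_{i=1}^I\frac{\lambda_i}{\mu_i-\theta}=1.
\end{equation}

\begin{thm}\label{thm-char}
{\rm(i)} Fix the weights and the loads $\rho_i$. A positive function
$F$ such that $P_\bn=F(\bn)e^{o(|\bn|)}$ for every choice of
$\mu_1,\ldots,\mu_I$ (with $\lambda_i=\rho_i\mu_i$) exists if and
only if the weights are equal.

{\rm(ii)} Fix all the parameters. A positive vector $\bp$ such that
$P_\bn=\binom{|\bn|}{\bn}\bp^\bn e^{o(|\bn|)}$ exists if and only if
either $g_i$ or $g_i(\mu_i-\theta)$ does not depend on $i$. In the
latter case, as $|\bn|\to\infty$,
\begin{equation}\label{eq-second}
P_\bn\sim(1-\rho)\,
\frac{\sum_in_i(\mu_i-\theta)^{-1}}
{|\bn|\sum_i\lambda_i(\mu_i-\theta)^{-2}}\,
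\binom{|\bn|}{\bn}\prod_{i=1}^I
\Big(\frac{\lambda_i}{\lambda+\theta}\Big)^{n_i}.
\end{equation}
\end{thm}

The asymptotic theorem needs more notation. Consider the differential
equation $\dot\bz=f(\bz)$, where
\begin{equation}\label{eq-ode}
f_i(\bz)=g_i\big[\mu_i(1-z_i)+z_i\Lambda(\bz)\big],\qquad
\Lambda(\bz)=\sum_{j=1}^I\lambda_j(z_j-1).
\end{equation}
Let $\Phi_t(\bz)$, $t\geq0$, be the solution that starts at $\bz$.
Put
$$
z_i^*=\frac{\mu_i}{\mu_i-\theta},\qquad a_i=g_i(\mu_i-\theta),\qquad
a=\min_ia_i.
$$
Then $\Lambda(\bz^*)=\theta$ and $f(\bz^*)=\zero$. Define $\kappa>0$
and $K$ by
\begin{equation}\label{eq-kappa}
\sum_{i=1}^I\frac{\lambda_ig_iz_i^*}{\kappa+a_i}=1,\qquad
K=\frac{(1-\rho)\theta}{\kappa}.
\end{equation}
The root $\kappa$ exists and is unique, because the sum decreases to
zero and, by \eqref{eq-theta}, exceeds $1$ at $\kappa=0$. Finally, let
$$
W=\{\bz\in\Rp:\ \Phi_t(\bz)\to\bz^*\text{ as }t\to\infty\}.
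$$

\begin{prop}\label{prop-W}
{\rm(i)} The set $W$ is compact and meets each ray from the origin in
$\Rp$ exactly once. Let $\sigma$ be the function that is homogeneous
of degree one and equals $1$ on $W$. It extends analytically to a
neighborhood of $\Rp\setminus\{\zero\}$, and its partial derivatives
$\sigma_i$ are positive on $W$.

{\rm(ii)} The map
$\bz\mapsto\bga(\bz)=(z_i\sigma_i(\bz))_{i\leq I}$ is a bijection of
$W$ onto $\mathcal S$. Its inverse $\bz(\bga)$ is analytic up to the
boundary, and $\bz(\bga)$ maximizes $\bz^{\bga}$ over $W$. Moreover,
with $\sigma_{ij}$ denoting second partial derivatives,
$$
\cD(\bz):=\det\Big[\Id+\Big(\frac{z_i\sigma_{ij}(\bz)}{\sigma_j(\bz)}
\Big)_{i,j\leq I}\Big]>0,\qquad\bz\in W.
$$
\end{prop}

Thus the functions
\begin{equation}\label{eq-rA}
r_i(\bga)=\sigma_i(\bz(\bga)),\qquad
A(\bga)=\frac{K\langle\bga,\bg\rangle}{\sqrt{\cD(\bz(\bga))}}
\end{equation}
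are positive and analytic on $\mathcal S$. From now on $\delta$ is
any fixed number with
$$
0<\delta<\min\{1,a/\kappa\}.
$$

\begin{thm}\label{thm-main}
For all positive rates and weights with $\rho<1$, uniformly over all
states $\bn\neq\zero$,
\begin{equation}\label{eq-main}
P_\bn=A\Big(\frac{\bn}{|\bn|}\Big)\binom{|\bn|}{\bn}
\prod_{i=1}^Ir_i\Big(\frac{\bn}{|\bn|}\Big)^{n_i}
\big[1+O(|\bn|^{-\delta})\big].
\end{equation}
The implied constant depends only on $\delta$ and on the parameters
of the system.
\end{thm}

\begin{cor}\label{cor-ratio}
Uniformly over all states $\bn\neq\zero$,
\begin{equation}\label{eq-ratio}
\frac{P_{\bn+\one_i}}{P_\bn}=\frac{|\bn|+1}{n_i+1}\,
r_i\Big(\frac{\bn}{|\bn|}\Big)\big[1+O(|\bn|^{-\delta})\big].
\end{equation}
For every direction $\bga$,
\begin{equation}\label{eq-rate}
\lim_{N\to\infty}\frac1N\ln P_{\lfloor N\bga\rfloor}
=-\sum_{i=1}^I\gamma_i\ln z_i(\bga).
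\end{equation}
If $\bga$ is fixed and all $\gamma_i$ are positive, then
$P_{\lfloor N\bga\rfloor+\one_i}/P_{\lfloor N\bga\rfloor}$ tends to
$\Delta_i=1/z_i(\bga)$, and
\begin{equation}\label{eq-ray}
P_{\lfloor N\bga\rfloor}=
\frac{A(\bga)}{\sqrt{(2\pi N)^{I-1}\gamma_1\cdots\gamma_I}}
\prod_{i=1}^I\Delta_i^{\lfloor N\gamma_i\rfloor}
\big[1+O(N^{-\delta})\big].
\end{equation}
\end{cor}

\begin{rem}
If all weights equal $g$, then $\kappa=g\theta$ and
$\sigma(\bz)=\sum_i\rho_iz_i$ (see Section \ref{sec-char}). So the
leading term of \eqref{eq-main} is exactly \eqref{eq-egal}. For
arbitrary weights, $\nabla\sigma(\bz^*)$ is proportional to the
vector $\boldsymbol\ell$ of Lemma \ref{lem-eq}. Hence
$\Delta_i=1-\theta/\mu_i$ in the direction with $\gamma_i$
proportional to $\lambda_iz_i^*/(\kappa+a_i)$.
\end{rem}

\begin{rem}\label{rem-error}
The limits $\Delta=(\Delta_i)$ disagree with
\cite[Theorem 2.3]{Abramov} whenever the hypotheses of that theorem
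hold. To see this, put
$s_i=\gamma_ig_i/\langle\bga,\bg\rangle$ and
$$
\cH(\Delta)=\sum_i\big[\mu_is_i(\Delta_i-1)
-\lambda_i(1-1/\Delta_i)\big].
$$
This function is strictly convex on positive vectors. Dividing the
balance equation at $\bn=\lfloor N\bga\rfloor$ by $P_\bn$ and using
\eqref{eq-ratio}, we see that the true limits satisfy
$\cH(\Delta)=0$. The vector proposed in \cite{Abramov} is
$$
\widetilde\Delta=\frac{\Delta^{(1)}-c\Delta^{(2)}}{1-c},\qquad
c=\frac{\cH(\Delta^{(1)})}{\cH(\Delta^{(2)})},\qquad
\Delta_i^{(k)}=\frac{t_i^{(k)}\rho_i}{s_i}.
$$
The factors $t_i^{(k)}$, written $\theta_i^{(k)}$ there, satisfy
$0<t_i^{(1)}\leq1\leq t_i^{(2)}$ and $t_1^{(1)}<1<t_I^{(2)}$, and it
is assumed that all $\Delta_i^{(2)}<1$. Since
$\cH(\Delta^{(k)})=\sum_i\lambda_i(1-1/\Delta_i^{(k)})(t_i^{(k)}-1)$,
we have $\cH(\Delta^{(1)})>0>\cH(\Delta^{(2)})$. So $c<0$, and strict
convexity gives
$\cH(\widetilde\Delta)<[\cH(\Delta^{(1)})-c\cH(\Delta^{(2)})]/(1-c)=0$.
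No result of \cite{Abramov} is used below.
\end{rem}

\section{Proofs of the main results}\label{sec-proofs}

\subsection{Preliminaries}

Multiply all transition rates out of $\bn$ by
$\langle\bn,\bg\rangle$. The result is a Markov branching process
$\mathbf X$, in which an individual of type $j$ dies at rate
$g_j\mu_j$ and gives birth to one of type $i$ at rate $g_j\lambda_i$.
Its rates are linear, so it does not explode. Its jump chain is that
of a busy period, so it dies out almost surely. Put
$$
p_{j,\bn}(t)=\mathsf P\{\mathbf X(t)=\bn\mid\mathbf X(0)=\one_j\}.
$$
These numbers are positive for all $j$, all $\bn$ and all $t>0$.

The queue is empty with probability $1-\rho$. During a busy period,
it spends $\langle\bn,\bg\rangle$ times as long in $\bn$ as
$\mathbf X$ does. The regenerative formula for stationary
probabilities therefore gives
\begin{equation}\label{eq-green}
R_\bn:=\frac{P_\bn}{\langle\bn,\bg\rangle}
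=(1-\rho)\sum_j\lambda_j\int_0^\infty p_{j,\bn}(t)\dd t,
\qquad\bn\neq\zero.
\end{equation}

We consider \eqref{eq-ode} with complex initial points and real time.
The map $\Phi_t$ is holomorphic on the open set where it is defined.
The orthant is forward invariant, since $f_i>0$ when $z_i=0$. For
$\bw\in\mathbb C^I$ and $\bz\in\Rp$, the notation $\bw\preceq\bz$
means that $|w_i|\leq z_i$ for all $i$. The first lemma is the usual
backward equation \cite[Chapter V]{AN}, which we need outside the
unit polydisc.

\begin{lem}\label{lem-series}
Suppose that the solution from $\bz\in\Rp$ exists on $[0,T]$, and let
$\bw\preceq\bz$. Then the solution from $\bw$ exists on $[0,T]$, and
its components are given by the absolutely convergent series
\begin{equation}\label{eq-series}
\Phi_{t,j}(\bw)=\sum_\bn p_{j,\bn}(t)\bw^\bn.
\end{equation}
For $0<t\leq T$, all $\partial_i\Phi_{t,j}(\bz)$ are positive, and
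$|\Phi_{t,j}(\bw)|<\Phi_{t,j}(\bz)$ for all $j$ if $\bw\neq\bz$.
\end{lem}

\begin{proof}
With $\nu_j=g_j(\mu_j+\lambda)$, the initial value problem is
equivalent to
$$
y_j(t)=e^{-\nu_jt}w_j+\int_0^te^{-\nu_j(t-s)}g_j
\Big[\mu_j+y_j(s)\sum_i\lambda_iy_i(s)\Big]\dd s.
$$
Iterate the right-hand side, starting from zero. Regard a birth as a
split into two individuals of the next generation. By conditioning on
the first jump, the $k$th iterate is the expectation of
$\bw^{\mathbf X(t)}$ on the event that no individual of the $k$th
generation has died or split by time $t$; the ancestor forms the
first generation. For $\bw=\bz$ the iterates are bounded by
$\Phi_t(\bz)$, by induction. So the series at $\bz$ is bounded on
$[0,T]$. By dominated convergence, the series at $\bw$ is a bounded
solution of the integral equation. This proves \eqref{eq-series}.

The solution from $\bz+\epsilon\one$ also exists on $[0,T]$ for small
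$\epsilon>0$. Hence the series may be differentiated at $\bz$, and
$\partial_i\Phi_{t,j}(\bz)\geq p_{j,\one_i}(t)$. Finally, the
constant term of \eqref{eq-series} is positive, so the equality
$|\Phi_{t,j}(\bw)|=\Phi_{t,j}(\bz)$ forces $\bw^\bn=\bz^\bn$ for all
$\bn$.
\end{proof}

In particular, $\Phi_t(\zero)$ increases to $\one$.

\begin{lem}\label{lem-eq}
Every bounded trajectory in $\Rp$ converges to $\one$ or to $\bz^*$.
The Jacobian matrix of $f$ is diagonalizable with real eigenvalues at
both points. At $\one$ all eigenvalues are negative. At $\bz^*$ one
eigenvalue is $\kappa$, with left eigenvector
$\boldsymbol\ell=(\lambda_i/(\kappa+a_i))_i$ and right eigenvector
$(g_iz_i^*/(\kappa+a_i))_i$, and the other $I-1$ are at most $-a$.
\end{lem}

\begin{proof}
At an equilibrium in $\Rp$ we have $\Lambda<\min_i\mu_i$ and
$z_i=\mu_i/(\mu_i-\Lambda)$. Thus
$\Lambda=\Lambda\sum_i\lambda_i/(\mu_i-\Lambda)$, and
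$\Lambda\in\{0,\theta\}$. The function
$$
V(\bz)=\tfrac12\Lambda(\bz)^2+\sum_i\lambda_i\mu_i(\ln z_i-z_i)
$$
satisfies $\dot V=\sum_i\lambda_if_i^2/(g_iz_i)$ along trajectories.
For $t\geq1$ we have $\Phi_t(\bz)\geq\Phi_1(\zero)$, so a bounded
trajectory stays in a compact part of the open orthant. By LaSalle's
principle its limit set consists of equilibria. Being connected, that
set is a single point.

At an equilibrium the Jacobian matrix is
$-\diag(d_i)+(g_iz_i\lambda_j)_{i,j}$, where
$d_i=g_i(\mu_i-\Lambda)$. It is similar to the symmetric matrix
$-\diag(d_i)+\mathbf b\mathbf b^\top$ with $b_i^2=\lambda_ig_iz_i$.
At $\one$ this matrix is negative definite, because
$\sum_ib_i^2/d_i=\rho<1$. At $\bz^*$ its second largest eigenvalue is
at most $-a$, by interlacing. The eigenvectors are checked directly
from \eqref{eq-kappa}.
\end{proof}

\subsection{Proof of Proposition \ref{prop-W}, Theorem \ref{thm-main}
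and Corollary \ref{cor-ratio}}

\subsubsection{Concepts and notation}

Let $\cB$ be the set of all $\bz\in\mathbb C^I$ whose trajectory
exists for all $t\geq0$ and converges to $\one$. By Lemma
\ref{lem-eq}, the set $\cB$ is open, and the convergence is
exponentially fast, locally uniformly on $\cB$. Hence
$$
R(\bz)=(1-\rho)\int_0^\infty
\big[\Lambda(\Phi_t(\bz))-\Lambda(\Phi_t(\zero))\big]\dd t
$$
is holomorphic on $\cB$. By \eqref{eq-green} and \eqref{eq-series},
its Taylor series at the origin is
$$
R(\bz)=\sum_{N\geq1}H_N(\bz),\qquad
H_N(\bz)=\sum_{|\bn|=N}R_\bn\bz^\bn.
$$
Write $\cL=\sum_if_i\partial_i$. The definition of $R$ gives, on
$\cB$,
\begin{equation}\label{eq-pde}
R(\bz)=R(\Phi_T(\bz))+(1-\rho)\int_0^T\Lambda(\Phi_t(\bz))\dd t,
\qquad\cL R=-(1-\rho)\Lambda.
\end{equation}
The second relation is the equation of Rege and Sengupta.

We use the holomorphic stable manifold theorem (see
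\cite[Chapter 13]{CL} and \cite[Section 7]{IY}). It says that the
local stable and unstable manifolds of a hyperbolic equilibrium of a
holomorphic vector field are complex submanifolds, tangent to the
corresponding spectral subspaces. Every trajectory that converges to
the equilibrium eventually lies on the local stable manifold. For our
real field, both manifolds are invariant under complex conjugation.

Straighten the two manifolds at $\bz^*$, and linearize the
one-dimensional field on the unstable one. This gives holomorphic
coordinates $(u,v)\in\mathbb C\times\mathbb C^{I-1}$, centered at
$\bz^*$ and real at real points, in which
\begin{equation}\label{eq-chart}
\dot u=(\kappa+\xi(u,v))u,\qquad\dot v=m(u,v)v,\qquad\xi(u,0)=0.
\end{equation}
Here $m(0,0)$ is a real diagonal matrix with entries at most $-a$. We
normalize $u$ by $\nabla u(\bz^*)=-\boldsymbol\ell$. Then all partial
derivatives of $u$ are negative at real points near $\bz^*$.

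\subsubsection{Auxiliary lemmas}

\begin{lem}\label{lem-order}
Let $\bw\preceq\bz$. If $\bz\in\cB\cap\Rp$, or if $\bz\in W$ and
$\bw\neq\bz$, then $\bw\in\cB$.
\end{lem}

\begin{proof}
In the first case, \eqref{eq-series} gives
$\Phi_t(\bw)-\Phi_t(\zero)\preceq\Phi_t(\bz)-\Phi_t(\zero)$, and the
right-hand side tends to zero.

In the second case, put $w_j'=|\Phi_{1,j}(\bw)|$ and
$\bz'=\Phi_1(\bz)$. By Lemma \ref{lem-series}, $\Phi_t(\bw')$ is
strictly below $\Phi_t(\bz')$ in every coordinate for all $t$. So it
is bounded, and it converges to $\one$ or to $\bz^*$. If the limit
were $\bz^*$, both trajectories would eventually lie on $\{u=0\}$.
This is impossible, since $u$ is strictly decreasing in each
coordinate near $\bz^*$. Hence $\bw'\in\cB$, and $\Phi_1(\bw)\in\cB$
by the first case.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-W}(i)]
The set $D=\cB\cap\Rp$ contains $\zero$, is forward invariant and is
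relatively open in $\Rp$. It is also bounded. Indeed,
$\Phi_{1,j}(\bz)\geq p_{j,\one_i}(1)z_i$ for all $i$ and $j$. A point
$\bz\in D$ with a large coordinate would therefore satisfy
$\bz^*\preceq\Phi_1(\bz)$, and Lemma \ref{lem-order} would give
$\bz^*\in\cB$.

So $\overline D$ is compact and forward invariant. Lemma \ref{lem-eq}
gives $\overline D\setminus D\subset W$, and Lemma \ref{lem-order}
gives the opposite inclusion. Thus $W$ is compact and meets each ray.
By Lemma \ref{lem-order}, it does so only once.

Fix $\bz^0\in W$, take $T$ large, and put $U=u\circ\Phi_T$ near
$\bz^0$. Then $U(\bz^0)=0$, all $\partial_iU(\bz^0)$ are negative by
Lemma \ref{lem-series}, and the nearby zeros of $U$ in $\Rp$ belong
to $W$. By the implicit function theorem, the equation $U(\bw/s)=0$
has a unique solution $s$ near $1$ for complex $\bw$ near $\bz^0$.
This solution is holomorphic in $\bw$ and equals $\sigma(\bw)$ on
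$\Rp$. Its gradient at $\bz^0$ is
$\nabla U/\langle\bz^0,\nabla U\rangle$, which has positive
components. These local extensions agree by the identity theorem, and
homogeneity does the rest.
\end{proof}

The extension satisfies $\sigma(s\bw)=s\sigma(\bw)$ for complex $s$
near $1$. We shall use Euler's relations and the invariance of $W$:
\begin{equation}\label{eq-euler}
\sum_iz_i\sigma_i=1,\qquad\sum_iz_i\sigma_{ij}=0,\qquad
\cL\sigma=0\qquad\text{on }W.
\end{equation}
Logarithms of complex numbers are principal values.

\begin{lem}\label{lem-sing}
There is $\eta>0$ with the following property. Each $\bz^0\in W$ has
a complex neighborhood, with a holomorphic function $b$ on it, such
that all its points $\bz$ with $\sigma(\bz)\neq1$ and
$|\arg(1-\sigma(\bz))|\leq\pi/2+\eta$ belong to $\cB$ and satisfy
\begin{equation}\label{eq-sing}
R(\bz)=-K\ln(1-\sigma(\bz))+b(\bz)+O(|1-\sigma(\bz)|^\delta).
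\end{equation}
\end{lem}

\begin{proof}
Since $\delta\kappa<a$, we can choose $\epsilon>0$ such that the set
$\{|u|\leq\epsilon,\ \|v\|\leq\epsilon\}$ lies inside the chart
\eqref{eq-chart}, and
$\frac{\mathrm d}{\mathrm dt}\|v\|\leq-\delta\kappa\|v\|$ on it.

\emph{Step 1: the unstable manifold.} Let $\psi(u)$ be the point with
coordinates $(u,0)$. By Lemma \ref{lem-eq}, all components of
$\psi'(0)$ are negative. So if $\re u>0$ and $|u|\leq\epsilon$, then
$\psi(e^{-\kappa t}u)\preceq\bz^*$ for large $t$. Lemma
\ref{lem-series} yields
$$
\psi(u)=\Phi_t(\psi(e^{-\kappa t}u))\preceq\Phi_t(\bz^*)=\bz^*.
$$
By continuity, $\psi(u)\preceq\bz^*$ also when $\re u=0$. Hence Lemma
\ref{lem-order} shows that $\psi(u)\in\cB$ for $|u|=\epsilon$,
$\re u\geq0$. As $\cB$ is open, it contains the compact set
$$
\mathcal K=\{|u|=\epsilon,\ |\arg u|\leq\pi/2+3\eta,\
\|v\|\leq\epsilon_1\}
$$
for some $\eta\in(0,\pi/6)$ and $\epsilon_1\in(0,\epsilon)$.

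\emph{Step 2: passing the saddle.} Consider a trajectory $(u_t,v_t)$
with
\begin{equation}\label{eq-sector}
0<|u_0|<\epsilon,\qquad|\arg u_0|\leq\pi/2+2\eta,\qquad
\|v_0\|\leq\epsilon_1.
\end{equation}
We have $\xi=O(\|v\|)$. After decreasing $\epsilon_1$, we obtain, as
long as $|u_t|\leq\epsilon$,
\begin{equation}\label{eq-pass}
\|v_t\|\leq\epsilon_1e^{-\delta\kappa t},\qquad
u_t=u_0e^{\kappa t+\zeta_t},\qquad
|\zeta_t|=\Big|\int_0^t\xi(u_s,v_s)\dd s\Big|\leq\eta.
\end{equation}
So $|u_t|$ first reaches $\epsilon$ at a time $t_*$ for which
$e^{-\kappa t_*}/|u_0|$ lies between two positive constants. At that
time the trajectory is in $\mathcal K$. Thus the set
\eqref{eq-sector} lies in $\cB$.

\emph{Step 3: the expansion near the saddle.} By \eqref{eq-pde},
$$
\cL(R+K\ln u)=h,\qquad h:=K(\kappa+\xi)-(1-\rho)\Lambda.
$$
The function $h$ is holomorphic in the chart, and $h(0,0)=0$ by the
definition of $K$. Therefore
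$$
b_1(u)=\int_0^u\frac{h(s,0)}{\kappa s}\dd s,\qquad
b_2(v)=-\int_0^\infty h(\Phi_t(0,v))\dd t
$$
are holomorphic. On $\{v=0\}$ we have $\cL b_1=h$ and $\cL b_2=0$. On
$\{u=0\}$ we have $\cL b_1=0$ and $\cL b_2=h$. Hence
$h_1=h-\cL(b_1+b_2)$ vanishes on both sets, and
$h_1=O(|u|\,\|v\|)$.

The function $G=R+K\ln u-b_1-b_2$ satisfies $\cL G=h_1$ and is
holomorphic near $\mathcal K$. On $\{v=0\}$ this equation reads
$\kappa u\,\partial_uG=0$. So $G$ equals a constant $G_0$ on the arc
$\mathcal K\cap\{v=0\}$, and $G=G_0+O(\|v\|)$ on $\mathcal K$.
Integrating along the trajectory of Step 2, and using \eqref{eq-pass}
and $\delta<1$, we obtain
$$
|G(u_0,v_0)-G_0|\leq Ce^{-\delta\kappa t_*}
+C|u_0|\int_0^{t_*}e^{(1-\delta)\kappa t}\dd t=O(|u_0|^\delta).
$$
Thus $R=-K\ln u+G_0+b_1+b_2+O(|u|^\delta)$ on the set
\eqref{eq-sector}.

\emph{Step 4: other points of $W$.} Take $T$ so large that
$\Phi_T(\bz^0)$ has $u=0$ and $\|v\|<\epsilon_1$, and let
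$U=u\circ\Phi_T$ as in the preceding proof. Near $\bz^0$, the
functions $U$ and $1-\sigma$ have the same complex zeros and
nonvanishing gradients. Their quotient is therefore holomorphic, and
its value at $\bz^0$ is $-\langle\bz^0,\nabla U\rangle>0$. On a small
neighborhood its argument is less than $\eta$ in modulus. So $\Phi_T$
maps the points described in the lemma into the set
\eqref{eq-sector}. Now \eqref{eq-sing} follows from Step 3 and the
first relation in \eqref{eq-pde}.
\end{proof}

\begin{lem}\label{lem-power}
Uniformly for $\bw$ in a complex neighborhood of $W$,
$$
H_N(\bw)=\frac KN\,\sigma(\bw)^N\big[1+O(N^{-\delta})\big].
$$
\end{lem}

\begin{proof}
We use the transfer theorem of \cite[Theorem 1]{FO} in the following
form. Suppose that $F$ is holomorphic in
$$
\Omega=\{s:\ |s|<1+\epsilon,\ s\neq1,\ |\arg(1-s)|<\pi/2+\eta\}
$$
and that $|F(s)|\leq|1-s|^\delta$ there. Then the $N$th Taylor
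coefficient of $F$ is at most $CN^{-1-\delta}$ in modulus, where $C$
depends only on $\epsilon$, $\eta$ and $\delta$.

By compactness it suffices to treat $\bw$ near a fixed $\bz^0\in W$.
By homogeneity we may assume that $\sigma(\bw)=1$. Put
$$
F(s)=R(s\bw)+K\ln(1-s)-b(\bw).
$$
For some $\epsilon_2>0$, Lemma \ref{lem-sing} shows that $s\bw\in\cB$
and $F(s)=O(|1-s|^\delta)$ on the part of $\Omega$ where
$|s-1|\leq\epsilon_2$. By Lemma \ref{lem-order}, the compact set
$\{s\bz^0:|s|\leq1,\ |s-1|\geq\epsilon_2\}$ lies in $\cB$. So, for
small $\epsilon$ and for $\bw$ close to $\bz^0$, the points $s\bw$
with $s$ in the rest of $\Omega$ stay in a fixed compact subset of
$\cB$. Hence $F$ is holomorphic in $\Omega$ and is
$O(|1-s|^\delta)$ there, uniformly in $\bw$. Its $N$th Taylor
coefficient is $H_N(\bw)-K/N$.
\end{proof}

We turn to the curvature of $W$. For $\bz\in W$ and
$\bga=\bga(\bz)$, put
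$$
\Gamma=\diag(\gamma_i),\qquad
B=\Big(\frac{\sigma_{ij}}{\sigma_i\sigma_j}-1\Big)_{i,j},\qquad
L(\bx)=\ln\sigma(\bz e^{\bx}),
$$
where $\bz e^\bx=(z_ie^{x_i})_i$ and the derivatives are taken at
$\bz$. At the origin, $L$ has gradient $\bga$ and Hessian matrix
$\Sigma=\Gamma+\Gamma B\Gamma$. The vectors $\bz$ and $\bga$ have the
same support. A prime on a matrix means that the last row and column
are deleted.

\begin{lem}\label{lem-curv}
The function $L$ is convex, and $\bx^\top\Sigma\bx>0$ unless $\bx$ is
constant on the support of $\bz$. If $\gamma_I>0$, then
$\Id+(\Gamma^{1/2}B\Gamma^{1/2})'$ is positive definite, and
\begin{equation}\label{eq-det}
\det\big(\Id+(\Gamma B)'\big)=\gamma_I\cD(\bz).
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{lem-power} and homogeneity, $L$ is the pointwise limit
of the convex functions $N^{-1}\ln H_N(\bz e^\bx)$. So it is convex.

Suppose that $\bx^\top\Sigma\bx=0$, with $\bx$ not constant on the
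support of $\bz$. Since $L(\bx+t\one)=L(\bx)+t$, we may subtract a
multiple of $\one$ and assume that $\langle\bga,\bx\rangle=0$. Then
$L(t\bx)=O(|t|^3)$, so $\bz e^{t\bx}$ is within $O(|t|^3)$ of $W$.
The same is true of its image under $\Phi_1$, because
$\Phi_1(W)\subset W$.

The point $\hat\bz=\Phi_1(\bz)$ has positive coordinates, and so does
$\hat\bga=\bga(\hat\bz)$. Convexity, applied at $\hat\bz$, gives
$$
k(t):=\sum_j\hat\gamma_j\ln\frac{\Phi_{1,j}(\bz e^{t\bx})}{\hat z_j}
\leq\ln\sigma\big(\Phi_1(\bz e^{t\bx})\big)=O(|t|^3).
$$
Since $k(0)=0$, adding the inequalities for $t$ and $-t$ shows that
$k''(0)\leq0$. On the other hand, by \eqref{eq-series},
$k''(0)=\sum_j\hat\gamma_j\operatorname{Var}_j\langle\bx,\bn\rangle$,
where the $j$th variance is taken under the law
$p_{j,\bn}(1)\bz^\bn/\hat z_j$. This law charges $\zero$ and every
$\one_i$ with $z_i>0$, and $x_i\neq0$ for some such $i$. Hence
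$k''(0)>0$, a contradiction.

Let $\gamma_I>0$. The matrix $\Id+(\Gamma^{1/2}B\Gamma^{1/2})'$ is
block diagonal. Its block on the indices with $\gamma_i=0$ is the
identity. Its other block is congruent to the corresponding block of
$\Sigma$, which is positive definite by what we have just proved.

Finally, let $M=\Id+\Gamma B$, so that
$\cD=\det(M+\bga\one^\top)$. By \eqref{eq-euler}, $\one^\top M=0$ and
$M\bga=0$. In $M+\bga\one^\top$, add all other rows to the last one,
which becomes $\one^\top$. Subtract $\gamma_i$ times the new last row
from row $i<I$, which becomes row $i$ of $M$. Now replace the last
column by the combination of all columns with coefficients
$\gamma_1,\ldots,\gamma_I$. This multiplies the determinant by
$\gamma_I$ and turns the last column into $\one_I$. Hence
$\gamma_I\cD=\det M'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-W}(ii)]
By \eqref{eq-euler}, $\bga(\bz)\in\mathcal S$. Suppose that two
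points of $W$ have the same image. They have the same support, so
they are $\bz$ and $\bz e^\bx$ for some $\bx$. The convex function
$L(t\bx)$ has equal derivatives at $t=0$ and $t=1$, so
$\bx^\top\Sigma\bx=0$. By Lemma \ref{lem-curv}, the two points lie on
one ray and therefore coincide.

Given $\bga\in\mathcal S$, let $\bz$ maximize $\bz^{\bga}$ over $W$.
The maximum is positive, and $\langle\bga,\bx\rangle-L(\bx)$ is
maximal at $\bx=\zero$. Hence $\bga(\bz)=\nabla L(\zero)=\bga$.

Near a given point we may relabel the classes so that $\gamma_I>0$.
The determinant in \eqref{eq-det} equals that of
$\Id+(\Gamma^{1/2}B\Gamma^{1/2})'$, so $\cD>0$. Use $w_j=z_j/z_I$,
$j<I$, as coordinates on $W$, and let
$\varphi=\ln\sigma(w_1,\ldots,w_{I-1},1)$. Then
$\gamma_j=w_j\partial_j\varphi$. The Jacobian matrix of this map is
$(\Id+(\Gamma B)')\diag(\partial_j\varphi)$, which is invertible,
also at boundary points. So the inverse map is analytic.
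\end{proof}

\subsubsection{Final part of the proof of Theorem \ref{thm-main}}

Let $N=|\bn|$, $\bga=\bn/N$ and $\bz=\bz(\bga)$. Relabel the classes
so that $\gamma_I\geq1/I$. The points $\bz\in W$ with this property
form a compact set, and all constants below are uniform on it. The
letter $c$ denotes positive constants.

Let $J=\{j<I:n_j\geq1\}$. For $\phi$ in the torus $[-\pi,\pi]^J$, put
$w_j=z_je^{\ii\phi_j}$ if $j\in J$, and $w_j=z_j$ otherwise. Let
$\mathrm d\phi$ be the normalized Lebesgue measure on the torus. The
polynomial $H_N$ is homogeneous, and $z_j=0$ for
$j\notin J\cup\{I\}$. Therefore
\begin{equation}\label{eq-fourier}
R_\bn\bz^\bn=\int H_N(\bw)e^{-\ii\sum_{j\in J}n_j\phi_j}\dd\phi.
\end{equation}
If $J$ is empty, the torus is a single point, and empty products and
determinants equal one.

\emph{Step 1: a Gaussian bound.} For $j\in J$ put
$$
x_j=\sqrt{\gamma_j}\,(e^{\ii\phi_j}-1),\qquad
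y_j=\sqrt{\gamma_j}\,x_j=\sigma_j(\bz)(w_j-z_j).
$$
Then $\re y_j=-|x_j|^2/2$, and so
$\|\by\|^2\leq\|\bx\|^2\leq2\sqrt I\,\|\by\|$. In the rest of this
proof, $\Gamma$ and $B$ are restricted to the indices in $J$. This
does not change the determinant \eqref{eq-det}. As the $\sigma_j$ are
bounded below on $W$, on a fixed ball around $\by=\zero$ we have
$$
\ln\sigma(\bw)=\sum_jy_j+\omega(\by),\qquad
\omega(\by)=\tfrac12\by^\top B\by+O(\|\by\|^3),
$$
where $\omega$ is holomorphic and uniformly bounded. For
$0\leq\tau\leq1$, the real part of $\sum_jy_j+\tau\omega(\by)$ on the
torus equals
$$
-\tfrac12\|\re\bx\|^2
-\tfrac12(\im\bx)^\top(\Id+\tau\Gamma^{1/2}B\Gamma^{1/2})\im\bx
+O(\|\bx\|^3).
$$
By Lemma \ref{lem-curv} and compactness, the matrix here is uniformly
positive definite. Hence, for some $\epsilon>0$,
\begin{equation}\label{eq-gauss}
\re\Big(\sum_jy_j+\tau\omega(\by)\Big)\leq-c\|\bx\|^2,\qquad
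\|\by\|\leq\epsilon,\quad0\leq\tau\leq1.
\end{equation}
For $\tau=0$ this holds on the whole torus. It also follows that
$M_\tau=\Id+\tau\Gamma B$ has determinant bounded below by a positive
constant. Its entries are bounded, so $M_\tau^{-1}$ is bounded.

Fix a smooth function $\chi(\by)$ that equals $1$ for
$\|\by\|\leq\epsilon/2$ and $0$ for $\|\by\|\geq\epsilon$. Let
$\Pi=\prod_{j\in J}e^{-n_j}n_j^{n_j}/n_j!$, and define
$$
\cE_\tau[\varphi]=\frac1\Pi\int\chi\,\varphi\,
\exp\Big(\sum_j(Ny_j-\ii n_j\phi_j)+\tau N\omega\Big)\dd\phi,
\qquad Z(\tau)=\cE_\tau[1].
$$
We have $N\|\bx\|^2\geq4\pi^{-2}\sum_jn_j\phi_j^2$ and
$\Pi\geq c\prod_{j\in J}n_j^{-1/2}$. So \eqref{eq-gauss} gives, for
each fixed $k\geq0$,
\begin{equation}\label{eq-moment}
\cE_\tau[\varphi]=O(N^{-k/2})\qquad\text{if }\varphi=O(\|\by\|^k).
\end{equation}
The region $\|\by\|\geq\epsilon/2$ contributes only $O(e^{-cN})$ to
such integrals. Without the factor $\chi$, the integral defining
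$Z(0)$ would be exactly $\Pi$. Thus $Z(0)=1+O(e^{-cN})$.

\emph{Step 2: localization.} Suppose that $\|\by\|\geq\epsilon/2$.
Then $\bw\preceq\bz$, $w_I=z_I>0$ and $\|\bw-\bz\|\geq c$. For any
pair $(\bz,\bw)$ with these properties and any $|s|\leq1$, we have
$s\bw\preceq\bz$ and $s\bw\neq\bz$. By Lemma \ref{lem-order}, all
these points $s\bw$ form a compact subset of $\cB$. So $R(s\bw)$ is
holomorphic and uniformly bounded on a fixed disc of radius greater
than one, and $H_N(\bw)=O(e^{-cN})$ by Cauchy's estimate. On the
support of $\chi$ we apply Lemma \ref{lem-power}, having chosen
$\epsilon$ small enough. Then \eqref{eq-fourier} and
\eqref{eq-moment} give
\begin{equation}\label{eq-local}
R_\bn\bz^\bn=\frac{K\Pi}{N}\big[Z(1)+O(N^{-\delta})\big].
\end{equation}

\emph{Step 3: evaluation of $Z(1)$.} Note that
$\partial y_j/\partial\phi_j=\ii(\gamma_j+y_j)$. Since
$n_j=N\gamma_j$, the derivative of the exponent in $\cE_\tau$ with
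respect to $\phi_j$ is
$$
\ii N\big[y_j+\tau(\gamma_j+y_j)\partial_j\omega\big]
=\ii N\big[(M_\tau\by)_j+q_j(\by)\big],
$$
where $q_j$ is holomorphic and $O(\|\by\|^2)$. Let $\varphi$ be a
fixed polynomial in $\by$, and integrate by parts in $\phi_j$ over
the circle. The term with the derivative of $\chi$ is exponentially
small, so
\begin{equation}\label{eq-stein}
\cE_\tau[(M_\tau\by)_j\varphi]=-\cE_\tau[q_j\varphi]
-\frac1N\cE_\tau[(\gamma_j+y_j)\partial_j\varphi]+O(e^{-cN}).
\end{equation}
We apply this three times, using \eqref{eq-moment} and the bound on
$M_\tau^{-1}$.

First, $\varphi=1$ gives $\cE_\tau[y_j]=O(N^{-1})$. Next, for
$\varphi=y_ky_l$ the right-hand side of \eqref{eq-stein} is then
$O(N^{-2})$, so $\cE_\tau[y_jy_ky_l]=O(N^{-2})$. By Taylor's formula
and \eqref{eq-moment} with $k=4$, it follows that
$\cE_\tau[\varphi]=O(N^{-2})$ for every holomorphic
$\varphi=O(\|\by\|^3)$. Finally, $\varphi=y_k$ gives
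$$
M_\tau\,\cE_\tau[\by\by^\top]=-N^{-1}Z(\tau)\Gamma+O(N^{-2}).
$$
Consequently, uniformly in $\tau$,
$$
\frac{\mathrm dZ}{\mathrm d\tau}=N\cE_\tau[\omega]
=-\tfrac12\tr(M_\tau^{-1}\Gamma B)\,Z(\tau)+O(N^{-1}).
$$
The trace is the derivative of $\ln\det M_\tau$. So the derivative of
$Z(\tau)\sqrt{\det M_\tau}$ is $O(N^{-1})$, and \eqref{eq-det} yields
\begin{equation}\label{eq-Z}
Z(1)=(\gamma_I\cD(\bz))^{-1/2}+O(N^{-1}).
\end{equation}

\emph{Step 4: conclusion.} Apply Stirling's formula to $N!$ and
$n_I!$ only. Since $n_I\geq N/I$,
$$
\binom N\bn\bga^\bn=\frac{N!\,e^N}{N^N}\cdot
\frac{e^{-n_I}n_I^{n_I}}{n_I!}\,\Pi
=\gamma_I^{-1/2}\,\Pi\,\big[1+O(N^{-1})\big].
$$
Also, $\bga^\bn/\bz^\bn=\prod_ir_i(\bga)^{n_i}$ and
$P_\bn=N\langle\bga,\bg\rangle R_\bn$. Together with \eqref{eq-local}
and \eqref{eq-Z}, these relations give \eqref{eq-main}.\qed

\subsubsection{The proof of Corollary \ref{cor-ratio}}

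The function
$$
\Psi(\bx)=\sum_jx_j\ln r_j(\bx/|\bx|)
$$
is smooth on $\Rp\setminus\{\zero\}$ and homogeneous of degree one.
So its second derivatives are $O(1/|\bx|)$. By \eqref{eq-euler},
$$
\sum_j\gamma_j\dd\ln r_j=\sum_{j,k}z_j\sigma_{jk}\dd z_k=0,
$$
and therefore
\begin{equation}\label{eq-grad}
\partial_i\Psi(\bx)=\ln r_i(\bx/|\bx|).
\end{equation}
Thus $\Psi(\bn+\one_i)-\Psi(\bn)=\ln r_i(\bn/|\bn|)+O(1/|\bn|)$.
Since $\ln A$ is Lipschitz on $\mathcal S$, \eqref{eq-ratio} follows
from \eqref{eq-main}.

Recall that $r_i(\bga)/\gamma_i=1/z_i(\bga)$ when $\gamma_i>0$. This
gives the limits $\Delta_i$ and, with Stirling's formula,
\eqref{eq-rate}. For $\bn=\lfloor N\bga\rfloor$, Taylor's formula at
$N\bga$ and \eqref{eq-grad} give
$\Psi(\bn)=\sum_in_i\ln r_i(\bga)+O(1/N)$. If all $\gamma_i$ are
positive, then also
$$
\binom{|\bn|}{\bn}\bga^\bn=
\big((2\pi N)^{I-1}\gamma_1\cdots\gamma_I\big)^{-1/2}[1+O(1/N)].
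$$
Substitution in \eqref{eq-main} proves \eqref{eq-ray}.\qed

\subsection{Proof of Theorem \ref{thm-char}}\label{sec-char}

By Theorem \ref{thm-main},
\begin{equation}\label{eq-log}
\ln P_\bn=\ln\binom{|\bn|}{\bn}+\Psi(\bn)+O(1).
\end{equation}
So the values of $P_\bn$ up to a factor $e^{o(|\bn|)}$ determine
$\Psi$. By \eqref{eq-grad}, they determine the functions $r_i$, the
points $\bz(\bga)=(\gamma_i/r_i(\bga))_i$, and hence $W$ and
$\sigma$. In particular, the representation in (ii) holds if and only
if $\sigma(\bz)=\langle\bp,\bz\rangle$.

\emph{Sufficiency.} If all weights equal $g$, then
$$
\cL\Big(\sum_i\rho_iz_i-1\Big)=g\Lambda\Big(\sum_i\rho_iz_i-1\Big).
$$
So the compact set $\{\bz\in\Rp:\sum_i\rho_iz_i=1\}$ is forward
invariant. It does not contain $\one$, so it lies in $W$ by Lemma
\ref{lem-eq}. It meets every ray, so it equals $W$. Thus
$\sigma(\bz)=\sum_i\rho_iz_i$, which gives both representations.

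If all $a_i$ equal $a$, then $f(\bz)=a(\bz^*-\bz)$ on the hyperplane
$\Lambda=\theta$. So $W$ is the part of this hyperplane in $\Rp$, and
$r_i=\lambda_i/(\lambda+\theta)$ and $\cD=1$. By \eqref{eq-kappa} and
\eqref{eq-theta},
$$
\kappa=a\sum_i\frac{\lambda_i\mu_i}{(\mu_i-\theta)^2}-a
=a\theta\sum_i\frac{\lambda_i}{(\mu_i-\theta)^2}.
$$
With these values, \eqref{eq-main} gives \eqref{eq-second}.

\emph{Necessity in (i).} If $F$ exists, then $W$ and $\sigma$ do not
depend on the $\mu_i$. The identity $\cL\sigma=0$ on $W$ reads
$$
\sum_i\mu_i(1-z_i)\big[g_i\sigma_i(\bz)
-\rho_i\langle\bga(\bz),\bg\rangle\big]=0.
$$
It holds for all positive $\mu_i$, so each term vanishes. The
relatively open part of $W$ where all $z_i>1$ is nonempty, since it
contains $\bz^*$. On that part,
$g_i\sigma_i=\rho_i\langle\bga(\bz),\bg\rangle$. Multiplying by $z_i$
and summing, we get $\sum_i\rho_iz_i=1$ there. Hence
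$\sigma_i=\rho_i$ there, and $g_i=\langle\bga(\bz),\bg\rangle$ for
every $i$.

\emph{Necessity in (ii).} Let $\sigma(\bz)=\langle\bp,\bz\rangle$.
The polynomial $\langle\bp,f(\bz)\rangle$ vanishes on $W$, so it is
divisible by $\langle\bp,\bz\rangle-1$. Comparing the terms of degree
two, we see that $\langle\bp,\bz\rangle$ divides
$$
\Big(\sum_ip_ig_iz_i\Big)\Big(\sum_j\lambda_jz_j\Big).
$$
If it divides the first factor, the weights are equal. Otherwise
$p_i$ is proportional to $\lambda_i$. Since $\bz^*\in W$, the
hyperplane $\langle\bp,\bz\rangle=1$ is then $\Lambda=\theta$, and on
it $f_i=a_i(z_i^*-z_i)$. So $\sum_i\lambda_ia_i(z_i^*-z_i)=0$
whenever $\sum_i\lambda_i(z_i^*-z_i)=0$. This forces all $a_i$ to be
equal.\qed

\section{Most likely asymptotic direction}\label{sec-direction}

Following \cite{Abramov}, we call a direction \emph{most likely} if
it maximizes the limit \eqref{eq-rate}. Let
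$\bz^\circ=\one/\sigma(\one)$ be the point at which the diagonal
meets $W$, and let
$$
\bga^\circ=\bga(\bz^\circ)=\frac{\nabla\sigma(\one)}{\sigma(\one)}.
$$

\begin{thm}\label{thm-total}
The direction $\bga^\circ$ is the unique most likely direction, and
\begin{equation}\label{eq-total}
\mathsf P\{|\mathbf Q|=N\}=K\langle\bga^\circ,\bg\rangle\,
\sigma(\one)^N\big[1+O(N^{-\delta})\big].
\end{equation}
Given $|\mathbf Q|=N$, the vector $(\mathbf Q-N\bga^\circ)/\sqrt N$
converges in distribution to the centered normal law whose covariance
matrix is $\Sigma$, evaluated at $\bz^\circ$.
\end{thm}

\begin{proof}
By Proposition \ref{prop-W}(ii), the limit \eqref{eq-rate} equals
$-\ln\max_W\bz^{\bga}$, which is at most $\ln\sigma(\one)$. Equality
holds if and only if $\bz^\circ$ is a maximizer. By the proof of that
proposition, this means that $\bga=\bga^\circ$.

By homogeneity, Lemma \ref{lem-power} holds on a complex neighborhood
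of $\one$. Its relative error is holomorphic, so Cauchy's estimate
allows us to differentiate on a smaller neighborhood:
$$
\sum_{|\bn|=N}P_\bn\bw^\bn=\sum_ig_iw_i\partial_iH_N(\bw)
=K\sigma(\bw)^N\Big[\sum_i\frac{g_iw_i\sigma_i(\bw)}{\sigma(\bw)}
+O(N^{-\delta})\Big].
$$
For $\bw=\one$ this is \eqref{eq-total}. For $w_i=e^{x_i/\sqrt N}$ it
shows that the conditional moment generating function of
$(\mathbf Q-N\bga^\circ)/\sqrt N$ tends to
$\exp(\bx^\top\Sigma\bx/2)$.
\end{proof}

The most likely direction is explicit when all $\mu_i$ equal $\mu$.
Then $\theta=\mu-\lambda$ and $\bz^\circ=\bz^*=\one/\rho$, so that
\begin{equation}\label{eq-explicit}
\gamma_i^\circ=\frac{\lambda_i/(\kappa+\lambda g_i)}
{\sum_j\lambda_j/(\kappa+\lambda g_j)},\qquad\text{where}\quad
\sum_i\frac{\lambda_ig_i}{\kappa+\lambda g_i}=\rho.
\end{equation}
These relations give $\langle\bga^\circ,\bg\rangle=\kappa/\theta$. So
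the leading term of \eqref{eq-total} is $(1-\rho)\rho^N$. This checks
the constant $K$, because in this case the total number of flows is
an $M/M/1$ queue.

Table \ref{tab} applies \eqref{eq-explicit} to the example of
\cite{Abramov}: $I=2$, $\mu_1=\mu_2=1$, $\lambda_1=0.2$,
$\lambda_2=0.3$ and $g_1=2$. Here $\kappa$ is the positive root of
$\kappa^2+(0.2-0.1g_2)\kappa-0.5g_2=0$. The values in the last column
were obtained in \cite{Abramov} from the formula discussed in Remark
\ref{rem-error}.

\begin{table}[ht]
\caption{The most likely direction for two classes}\label{tab}
\begin{tabular}{c|c|c|c|c}\hline
$g_2$&$\kappa$&$\gamma_1^\circ$&$\gamma_2^\circ$&
$\gamma_1$ in \cite{Abramov}\\ \hline
2&1.000&.400&.600&.401\\
2.5&1.143&.427&.573&.435\\
3&1.276&.448&.552&.474\\
3.5&1.400&.467&.533&.633\\
4&1.518&.482&.518&.622\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks and an open problem}
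\label{sec-conclusion}

In a stable Markovian DPS system, the probabilities of all large
states are governed by the hypersurface $W$ and the explicit constant
$K$. The normals to $W$ give the decay rates, and its curvature gives
the constant factor. A point of $W$ can be located by bisection along
a ray, since trajectories of \eqref{eq-ode} that start below $W$
converge to $\one$, while those that start above it are unbounded.

We have not shown that the error term in \eqref{eq-main} is optimal.
Let $-\alpha$ be the second largest eigenvalue of the Jacobian matrix
at $\bz^*$. The proof of Lemma \ref{lem-sing} suggests that, when
$\alpha<\kappa$, the first correction in \eqref{eq-main} is in
general of order $|\bn|^{-\alpha/\kappa}$. For equal weights there is
no correction at all. It remains open to find the coefficient of this
term and the weights for which it vanishes.

\begin{thebibliography}{99}

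\bibitem{Abramov} V. M. Abramov, Characterization and asymptotic
analysis of the stationary probabilities in Discriminatory Processor
Sharing Systems, arXiv:1308.3756 (2013).

\bibitem{AAA} E. Altman, K. Avrachenkov and U. Ayesta, A survey on
discriminatory processor sharing, \emph{Queueing Syst.} 53 (2006),
53--63.

\bibitem{AN} K. B. Athreya and P. E. Ney, \emph{Branching Processes},
Springer, 1972.

\bibitem{BR} E. A. Bender and L. B. Richmond, Central and local limit
theorems applied to asymptotic enumeration II: multivariate
generating functions, \emph{J. Combin. Theory Ser. A} 34 (1983),
255--265.

\bibitem{BP} T. Bonald and A. Prouti\`ere, On stochastic bounds for
monotonic processor sharing networks, \emph{Queueing Syst.} 47
(2004), 81--106.

\bibitem{CL} E. A. Coddington and N. Levinson, \emph{Theory of
Ordinary Differential Equations}, McGraw-Hill, 1955.

\bibitem{FMI} G. Fayolle, I. Mitrani and R. Iasnogorodski, Sharing a
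processor among many job classes, \emph{J. ACM} 27 (1980), 519--532.

\bibitem{FO} P. Flajolet and A. Odlyzko, Singularity analysis of
generating functions, \emph{SIAM J. Discrete Math.} 3 (1990),
216--240.

\bibitem{Grishechkin} S. Grishechkin, On a relationship between
processor-sharing queues and Crump--Mode--Jagers branching processes,
\emph{Adv. Appl. Probab.} 24 (1992), 653--698.

\bibitem{IY} Yu. Ilyashenko and S. Yakovenko, \emph{Lectures on
Analytic Differential Equations}, Graduate Studies in Mathematics 86,
Amer. Math. Soc., 2008.

\bibitem{JL} M. Jonckheere and S. L\'opez, Large deviations of the
stationary measure of networks under proportional fair allocations,
arXiv:1207.5908 (2012).

\bibitem{Kleinrock} L. Kleinrock, Time-shared systems: a theoretical
treatment, \emph{J. ACM} 14 (1967), 242--261.

\bibitem{PW} R. Pemantle and M. C. Wilson, Asymptotics of
multivariate sequences I: smooth points of the singular variety,
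\emph{J. Combin. Theory Ser. A} 97 (2002), 129--161.

\bibitem{RS} K. M. Rege and B. Sengupta, Queue-length distribution
for the discriminatory processor-sharing queue, \emph{Oper. Res.} 44
(1996), 653--657.

\bibitem{Smith} H. L. Smith, \emph{Monotone Dynamical Systems},
Mathematical Surveys and Monographs 41, Amer. Math. Soc., 1995.

\bibitem{VAN} I. M. Verloop, U. Ayesta and R. N\'u\~nez-Queija,
Heavy-traffic analysis of a multiple-phase network with
discriminatory processor sharing, \emph{Oper. Res.} 59 (2011),
648--660.

\end{thebibliography}

\end{document}
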